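# The Communication Cost of Context-Wise Truthful Ad Delivery

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid ad delivery a server sends a short menu of ads to a phone. The phone shows the ad with the highest bid times click-through rate in a context that the server never sees. The server's statistics are noisy by design, so an auction for this setting should be truthful in every context separately. We determine the communication this costs, up to a constant factor, when each advertiser has one private value per click. A deterministic polynomial-time rule sends at most ⌈8k/ε⌉ ads, is truthful in every context, and obtains a 1−ε fraction of the estimated welfare of the best k ads. Without incentives, ⌈k ln(1/ε)⌉ ads suffice. The gap is unavoidable if the phone ranks ads as above. For small ε, Ω(k/ε) ads are necessary for every deterministic rule when k ≥ 2, and for every randomized rule when k ≥ 1/ε, regardless of running time. With only k ads we obtain a ratio of 1/4 deterministically. Randomization gives 1/2 − o(1) when the logarithm of the known bid range is o(k).**

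## I. Introduction

A phone knows far more about its owner than she wants to tell an ad server. Götz and Nath [13] therefore split the choice of an ad between the two. The user reports a generalized context, such as "exercising in the city". The server picks a menu of ads that suits the contexts consistent with this report, and the phone chooses among them using the exact context. The statistics behind the menu are gathered with differential privacy, and rare contexts are pruned. They also show that a greedy menu is within 1−1/e of the best menu of the same size.

Their analysis treats the payment per click as an input. In a marketplace it is a bid, chosen by an advertiser who can anticipate both stages. A second-price auction on the phone is not enough to make bidding simple, because a bid also influences which rivals reach the phone.

The usual remedy is to make truthful bidding optimal on average over contexts. That average would be taken under the server's estimate, which is perturbed, pruned and possibly stale. An advertiser who knows her audience better than the server does is promised nothing. We therefore require truthful bidding to be optimal *in each context*, and ask what this costs in welfare and communication.

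**Truthful Selection.** We give selection rules in which a selected advertiser's bid has no effect on the rest of the menu. Such a rule cannot use the winners' true bids to detect that two ads are redundant. We show that it can use prices that the winners are known to accept instead. With menus of size K, the resulting loss against the best k ads is O(k/K).

**The Cost of Truthfulness.** The greedy algorithm with K ads loses only $e^{-K/k}$ [17]. We show that context-wise truthful rules cannot approach this. When a selected advertiser raises her bid, she may make most of the menu redundant. The server cannot reuse the freed slots, because the replacements would displace her in some context.

Our contributions are as follows.

- A deterministic context-wise truthful rule with ratio K/(K+8k), simultaneously for every k (Section IV-B).
- For K = k, a deterministic rule with ratio at least 1/4 (Section IV-C). To our knowledge, no deterministic polynomial-time constant approximation was known for this problem even under truthfulness on average.
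- A randomized rule with ratio K/(K+k) − O((ln(kV)/k)^{1/3}), for k ≥ 2 and bids in a known range [1,V] (Section IV-D).
- Impossibility results that match these losses up to a constant factor. Deterministic rules lose at least k/(30K) for all K ≥ k ≥ 2. Randomized rules lose at least k/(530K) for k ≤ K ≤ k²/16 (Section V).

The objective throughout is that of [13] evaluated at the advertisers' true values, that is, welfare. We make no claim about the seller's revenue.

## II. Related Work

**Private Ad Delivery.** The menu selection problem is due to Götz and Nath [13]. It contains maximum coverage, so no polynomial-time rule with K = k beats 1−1/e by a constant unless P = NP [10]. Goel et al. [11] study the trade-off between menu size and user privacy without advertisers' incentives. Reznichenko et al. [18] and Sarkar [19] examine ad auctions in which the user's data stay on the device.

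**Two-Stage Auctions.** Wang et al. [20] study incentives in two-stage ad auctions with value-maximizing advertisers and learn a preselection score. Bei et al. [5] select bidders using their value distributions. Our menus depend on the bids themselves, and our guarantees hold for every bid vector.

Convex rounding [8] is the standard route to optimal approximations that are truthful in expectation, but here the expectation would include the server's estimate. Goel, Karande and Wang [12] give a reduction with a logarithmic loss for a related single-parameter model.

**Clock Auctions.** Our rules are clock auctions in the sense of Milgrom and Segal [15]; see also [9]. Aggarwal and Hartline [1] observed that a first stage composes with a truthful second stage if its survivors cannot influence one another's survival. Lemma 3.2 is an instance of their observation. Balkanski et al. [3] combine clock auctions with marginal values and a doubling estimate of the optimum for budget-feasible procurement. We use the same two ingredients.

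**Streaming Selection.** Running many thresholds in parallel comes from Sieve-Streaming and its low-memory variant [2], [14]. Those algorithms may reject an item at one threshold and keep it at another. That would let a winner's bid affect the menu, and Algorithm 1 is designed to avoid it. Algorithm 2 adapts online submodular maximization with preemption [6], [7]. The multiplicative threshold in Algorithm 3 resembles dual updates in online allocation [4].

## III. The Framework

There are n ads. Fix the user's report and consider the contexts c consistent with it. The server has estimates $\pi(c)$ of their probabilities and $r(a,c)\in[0,1]$ of the click-through rates. Advertiser a has a private value per click and submits a bid $v_a\ge1$. We write V for an upper bound on the bids.

A *selection rule* maps the estimates and bids to a possibly random menu A. In context c the phone shows the ad in A with the highest positive *score* $v_a r(a,c)$, breaking ties in a fixed order.

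For a vector $x\in\mathbb R_{\ge0}^n$ let

$$f(x)=\sum_c \pi(c)\max_a x_a\,r(a,c).$$

Let $v_A$ agree with $v$ on A and vanish elsewhere. The estimated welfare of a menu is $W(A)=f(v_A)$, and $\mathrm{OPT}_k=\max_{|O|\le k}W(O)$.

### A. Desiderata

► **Efficiency:** The menu has at most K ads.

► **Welfare:** A rule has *ratio* α if $\mathbb E[W(A)]\ge\alpha\,\mathrm{OPT}_k$ for all estimates and bids.

► **Truthfulness:** Bidding one's value should be optimal whatever the real traffic and the real click probabilities are.

*Definition 3.1:* A rule is *context-wise truthful* if, for every ad a, every context c and all bids of the other ads, the probability that a is shown in c is nondecreasing in $v_a$.

By Myerson's lemma [16], this is necessary and sufficient for the existence of prices under which truthful bidding is optimal in each context. By linearity it is then optimal under every distribution of contexts. A selection rule uses only the report and the published statistics, so the user discloses nothing further to obtain a menu.

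### B. Trade-Offs

Take K = 2 and three equally likely contexts. Ads a, b and b′ have click-through rates

$$(1,\tfrac12,\tfrac1{10}),\qquad(0,1,0),\qquad(0,0,\tfrac12),$$

and b and b′ bid 1. If a bids 1, both the greedy and the optimal menu are {a, b}, and a is shown in the third context. If a bids 2, both menus become {a, b′}, and a loses that context. So neither rule is context-wise truthful.

### C. Clock Rules

A *clock rule* makes a sequence of offers. An offer names an ad a and a price θ, and may depend on the estimates, on random coins and on earlier answers. The ad accepts if $v_a\ge\theta$. Otherwise it is eliminated and never appears in the menu. The menu depends on the bids only through the answers. The server simulates this process from the submitted bids.

*Lemma 3.2:* A clock rule is context-wise truthful for every outcome of its coins. Let $t_a$ be the larger of 1 and the highest price offered to a. If a is shown in context c, its price per click is

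$$\max\Big\{t_a,\ \max_{b\in A\setminus\{a\}}\frac{v_b\,r(b,c)}{r(a,c)}\Big\}.$$

*Proof:* Fix the coins and the other bids, and suppose that a is selected at some bid. Then it accepted every offer. Any bid of at least $t_a$ gives the same answers and hence the same menu. Any smaller bid declines one of these offers.

Thus a is shown in c when its bid is above the displayed threshold, and not when it is below. The threshold does not depend on its bid, so charging it is truthful. ∎

The server sends $t_a$ along with the ad, and the phone computes the price.

## IV. Selection Algorithms

### A. Records and Prices

Let $e_a$ be the unit vector of ad a, and let ∨ denote the coordinatewise maximum. We discard ads with $f(e_a)=0$ and put $F=\max_a f(e_a)$. Since bids are at least 1, we have $F\le\mathrm{OPT}_k$.

A *state* is a vector $s\le v$ of prices that ads have accepted. The gain of ad a at price θ is

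$$\Delta(a,\theta\mid s)=f(s\vee\theta e_a)-f(s)=\sum_c\pi(c)\Big(\theta r(a,c)-\max_b s_b r(b,c)\Big)_+ .$$

The gain is nonincreasing in s. As a function of θ it is continuous, nondecreasing, unbounded and zero at zero. For λ > 0, let $\mathrm{price}(a,\lambda\mid s)$ be the least θ with $\Delta(a,\theta\mid s)=\lambda$. To *record* an accepted price θ is to replace s by $s\vee\theta e_a$.

*Fact 4.1:* Recording $\mathrm{price}(a,\lambda\mid s)$ increases $f(s)$ by exactly λ. If $v_a$ is below this price, then $\Delta(a,v_a\mid s')<\lambda$ for every $s'\ge s$.

We also use that f is monotone and that $f(x\vee y)\le f(x)+f(y)$.

*Lemma 4.2:* For every state s and all sets A and O,

$$W(O)\le f(s\vee v_A)+\sum_{o\in O\setminus A}\Delta(o,v_o\mid s).$$

In particular, if $s\le v_A$, the first term is $W(A)$.

*Proof:* Add the ads of $O\setminus A$ at their bids to $s\vee v_A$, one at a time. Each adds at most its gain at s, and the resulting vector dominates $v_O$. ∎

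Prices are computed by solving a piecewise linear equation. Each record multiplies the common denominator of the state by a number of polynomial length. So for Algorithms 1 and 2, a polynomial bound on the number of offers gives polynomial running time.

### B. Near-Optimal Welfare

Suppose we offered each ad, once, the price at which its gain is λ. At most $W(A)/\lambda$ ads would accept, and Lemma 4.2 would bound the loss by kλ. The difficulty is that the right λ depends on the winners' bids, which we may not read.

Algorithm 1 keeps a group of ads for every threshold $\lambda_j$. It offers an ad only the *cheapest* way to enter an open group. A refusal is therefore a refusal for all open groups at once, while an acceptance takes up a single slot.

**Algorithm 1** Sieve(K).

```
M ← ⌈K/2⌉;  J ← 0;  Z ← ∅
for every j ≥ 0:  λ_j = 2^j·F/(2K),  G_j ← ∅,  s_j ← 0
A always denotes Z ∪ G_J ∪ G_{J+1} ∪ ...
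while some ad a is neither eliminated nor in A do
    choose j ≥ J minimizing θ = price(a, λ_j | s_j); offer θ to a
    if a declines, eliminate a
    else add a to G_j and record θ in s_j
    while |G_J| + |G_{J+1}| + ... = M do
        Z ← G_J ∪ G_{J+1} ∪ ... ;  J ← J + 1
return A
```

Groups with index at least J are *open*. The minimum over j is a finite computation, because among the empty open groups the first is cheapest. Ads that leave A without being eliminated receive new offers.

*Lemma 4.5 below is the only step that compares thresholds with welfare; the two lemmas before it bound the menu and the loss.*

*Lemma 4.3:* At the start of every iteration and at termination, $|A|\le K$.

*Proof:* The open groups are disjoint, since only ads outside A receive offers. After the inner loop they hold at most M−1 ads, and $|Z|\le M$. Hence $|A|\le2M-1\le K$. ∎

*Lemma 4.4:* At termination $s_J\le v_A$, and every $o\notin A$ has $\Delta(o,v_o\mid s_J)<\lambda_J$.

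*Proof:* The first claim holds because $G_J\subseteq A$. An ad $o\notin A$ has been eliminated. The index J never decreases, so the group that is finally lowest was open when o declined. The offer to o was therefore at most its price for that group at the time. Fact 4.1 applies. ∎

*Lemma 4.5:* At termination, $\lambda_J\le 8W(A)/K$.

*Proof:* Suppose J > 0 and consider the moment when the index became J. By Fact 4.1, every $j\ge J-1$ then satisfied

$$|G_j|\lambda_j=f(s_j)\le W(Z).$$

Summing over j gives

$$M=\sum_{j\ge J-1}|G_j|\le\frac{2W(Z)}{\lambda_{J-1}}=\frac{4W(Z)}{\lambda_J}.\tag{1}$$

This set Z is part of the final menu, and $M\ge K/2$.

If J = 0, apply Lemmas 4.2 and 4.4 to a single ad with $f(e_a)=F$. This gives $W(A)\ge F-\lambda_0\ge F/2$, so $\lambda_0\le W(A)/K$. ∎

*Theorem 4.6:* Sieve is deterministic and context-wise truthful, and it runs in polynomial time. It returns at most K ads, and for every k,

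$$W(A)\ge\frac{K}{K+8k}\,\mathrm{OPT}_k .$$

*Proof:* Sieve is a clock rule, so Lemma 3.2 applies.

Inequality (1) holds at every increase of J, and $W(Z)\le nVF$. Hence $J=O(\log(2nV))$. At most M ads accept between two increases, and at most n ads decline in total. So the number of offers is polynomial.

Finally, Lemmas 4.2, 4.4 and 4.5 give

$$\mathrm{OPT}_k\le W(A)+k\lambda_J\le(1+8k/K)\,W(A).\qquad∎$$

### C. Menus of Size k

For K = k, Theorem 4.6 gives 1/9. A single rising threshold does better.

**Algorithm 2** Window(k).

```
s ← 0;  i ← 0;  Q ← empty queue;  λ_j = (1 + 1/k)^j · F/(6k)
while some ad a is neither eliminated nor in Q do
    offer θ = price(a, λ_i | s) to a
    if a declines, eliminate a
    else record θ in s, append a to Q, and set i ← i + 1
    if |Q| > k, remove the oldest ad from Q (its record stays in s)
return Q
```

*Theorem 4.7:* Window is deterministic and context-wise truthful, runs in polynomial time, and returns at most k ads. Its ratio is at least $(1-\gamma)/2$, where $\gamma=(1+1/k)^{-k}$. This is at least 1/4 and tends to $(1-1/e)/2>0.316$.

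*Proof:* Window is a clock rule. An acceptance requires $\lambda_i\le VF$, so there are $O(k\log(2kV))$ acceptances.

Consider the final values of i and s. Every ad outside Q has gain below $\lambda_i$, so Lemma 4.2 gives

$$\mathrm{OPT}_k\le f(s\vee v_Q)+k\lambda_i .$$

If i < k, then $s\le v_Q$ and $k\lambda_i\le eF/6\le\mathrm{OPT}_k/2$. The ratio is then at least 1/2.

Otherwise let $s'$ be the state after the first i−k records. The last k records belong to Q, so $s\le s'\vee v_Q$. By Fact 4.1,

$$f(s')=\sum_{j<i-k}\lambda_j\le\gamma k\lambda_i,\qquad W(Q)\ge f(s)-f(s')=(1-\gamma)k\lambda_i .$$

Therefore

$$\mathrm{OPT}_k\le W(Q)+f(s')+k\lambda_i\le W(Q)+(1+\gamma)k\lambda_i\le\frac{2W(Q)}{1-\gamma}.\qquad∎$$

### D. Randomized Selection

With randomization, one offer per ad suffices. The threshold rises after each acceptance and decays in between. Assume that V is known and that $K\ge k\ge2$, and put

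$$\delta=3\Big(\frac{\ln(kV)}{k}\Big)^{1/3},\qquad \rho=K-1-\frac1\delta\ln\frac{V}{\delta^2}.$$

Suppose that δ ≤ 1/2. Since $\delta^{-2}\le k$, we have $\ln(V/\delta^2)\le\delta^3k/27$. Also $\delta k\ge2$. Hence $\rho\ge(1-\delta)K$.

**Algorithm 3** Feedback(K, k, V).

```
s ← 0;  A ← ∅;  give each ad an independent uniform time τ_a in [0,1]
λ(t) = δ²F · exp(δ(N(t) − ρt)), with N(t) the number of acceptances before t
for each ad a with τ_a ≤ 1 − δ, in order of time, do
    offer θ = price(a, λ(τ_a) | s) to a
    if a accepts, add a to A and record θ in s
return A
```

*Theorem 4.8:* Under these assumptions, Feedback is context-wise truthful for every outcome of its coins and returns at most K ads. Its ratio is at least $K/(K+k)-O(\delta)$.

*Proof:* Feedback is a clock rule. At the last acceptance $\lambda\le VF$, so

$$|A|-1\le\rho+\delta^{-1}\ln(V/\delta^2)=K-1 .$$

An acceptance at threshold λ adds λ to $f(s)$ and $(e^\delta-1)\lambda$ to the threshold. Between acceptances, $\lambda'=-\delta\rho\lambda$. Hence

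$$\lambda(1)-\delta^2F=(e^\delta-1)f(s)-\delta\rho\int_0^1\lambda(t)\,dt .$$

Since $e^\delta-1\le\delta+\delta^2$ and $f(s)\le W(A)$, we obtain

$$\rho\int_0^1\lambda(t)\,dt\le(1+\delta)W(A)+\delta\,\mathrm{OPT}_k.\tag{2}$$

An accepted threshold is at most the welfare of one ad, so $\lambda(t)\le2\,\mathrm{OPT}_k$ at all times.

Let O attain $\mathrm{OPT}_k$, and let O′ contain its ads with $\tau_o\le1-\delta$. In each context the best ad of O belongs to O′ with probability 1−δ. Lemma 4.2 and Fact 4.1 therefore give

$$(1-\delta)\mathrm{OPT}_k\le\mathbb E\,W(O')\le\mathbb E\,W(A)+\mathbb E\sum_{o\in O'}\lambda(\tau_o).\tag{3}$$

On the event $\tau_o\ge t$, the value λ(t) equals its value in the run without o, and that run is independent of $\tau_o$. With $m(t)=|\{o\in O:\tau_o\ge t\}|$, it follows that

$$\mathbb E\sum_{o\in O'}\lambda(\tau_o)=\int_0^{1-\delta}\mathbb E\Big[\lambda(t)\frac{m(t)}{1-t}\Big]dt .$$

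For $t\le1-\delta$, the Chernoff bound shows that $m(t)/(1-t)>(1+\delta)k$ with probability at most $e^{-\delta^3k/3}\le k^{-9}$. On that event the integrand is at most $2k\,\mathrm{OPT}_k/\delta$. The integral is thus at most

$$(1+\delta)k\,\mathbb E\int_0^1\lambda(t)\,dt+\delta\,\mathrm{OPT}_k .$$

Substituting this and (2) into (3), and using $\rho\ge(1-\delta)K$ and $k\le K$, gives

$$(1-O(\delta))\,\mathrm{OPT}_k\le\big(1+(1+O(\delta))k/K\big)\,\mathbb E\,W(A).\qquad∎$$

### E. Extensions

**Noisy Statistics.** Truthfulness does not depend on the accuracy of the estimates. Suppose the estimated and real welfare of every menu of at most K ≥ k ads differ by at most η. Then a ratio α gives expected real welfare at least α times the real optimum, minus 2η.

**Private Scoring Models.** The proof of Lemma 3.2 does not require the phone to use the server's click-through rates. The phone may score and price the menu with any private rates that do not depend on the bids, and truthfulness is preserved.

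## V. Limits of Truthful Selection

We now show that a loss of order k/K is necessary. The bounds make no assumption on running time and apply to all context-wise truthful rules, whether or not they are clock rules. All bids in this section are 1 or 2. We describe contexts by positive weights, since normalizing them does not change any ratio.

### A. Probes

A *probe* for the ordered pair (a, x) is a context in which x has click-through rate 1, a has rate 1/4, and all other ads have rate 0.

*Lemma 5.1:* Suppose the instance has a probe for (a, x) and that x bids 1. If a raises its bid from 1 to 2, then under a context-wise truthful rule

$$\Pr[x\notin A\text{ after}]\ \ge\ \Pr[a\in A,\ x\notin A\text{ before}].$$

*Proof:* At both bids, a is shown in the probe exactly when $a\in A$ and $x\notin A$. The probability of this event cannot decrease. ∎

No score in a probe exceeds 1, so probes contribute at most their total weight to the welfare.

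### B. Deterministic Rules

*Theorem 5.2:* Let $K\ge k\ge2$. A deterministic context-wise truthful rule that sends at most K ads has ratio at most $1-k/(30K)$.

*Proof:* Put $b=k-1$ and $m=\lfloor2K/b\rfloor+1$. Arrange m blocks $B_1,\dots,B_m$ of b ads each in a cycle. The contexts are as follows.

- Each ad x has a *main* context of weight 1 in which x has rate 1. The ads of the block preceding that of x have rate 0 there. All other ads have rate 1/2.
- There is a probe for every pair (a, x) with $a\in B_j$ and $x\in B_{j+1}$ for some j. The probes have total weight b/20.

Let A be the menu when all bids are 1. If A is empty, the ratio is 0. Otherwise there is a j such that A meets $B_j$ and contains at most half of $B_{j+1}$. If there were none, going around the cycle would show that $|A|>mb/2>K$.

Raise the bid of some $a\in A\cap B_j$ to 2. The highest available score is now 2 in the main context of a and 1 in every other main context, for a total of $U=mb+1$. The k ads of $\{a\}\cup B_{j+1}$ attain all these scores, so $\mathrm{OPT}_k\ge U$.

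By Lemma 5.1, the new menu still omits at least b/2 ads of $B_{j+1}$. In the main context of an omitted ad, no other ad scores more than 1/2. The new welfare is therefore at most

$$U-b/4+b/20=U-b/5 .$$

Since $U\le2K+k\le3K$ and $b\ge k/2$, the ratio is at most $1-k/(30K)$. ∎

### C. Randomized Rules

A randomized rule could weaken this argument by selecting each particular ad only rarely. We prevent this by adding ads that are too valuable to omit.

*Theorem 5.3:* Let $k\le K\le k^2/16$. A context-wise truthful rule whose expected menu size is always at most K has ratio at most $1-k/(530K)$.

*Proof:* Put $b=\lceil k/2\rceil$ and $m=\lceil2K/b\rceil$. The hypotheses give $k\ge16$ and $m\le\lceil k/4\rceil$, so $m+b\le k$.

There are m *heads* $h_1,\dots,h_m$ and m blocks $B_1,\dots,B_m$ of b further ads each. The contexts are as follows, and all unspecified rates are 0.

- Each head has a context of weight 8b in which it has rate 1.
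- Each $x\in B_j$ has a main context of weight 1. In it, x has rate 1 and every head other than $h_j$ has rate 1/2.
- There is a probe for every pair $(h_j,x)$ with $x\in B_j$. The probes have total weight b/20.

We may assume that the ratio is at least 0.95, since otherwise the claim holds.

First let all bids be 1. Then $\mathrm{OPT}_k\ge8bm$, while

$$\mathbb E\,W(A)\le8b\sum_j\Pr[h_j\in A]+mb+b/20 .$$

Hence $\sum_j\Pr[h_j\in A]\ge0.8m$. The expected number of block ads in the menu is at most $K\le mb/2$. Therefore

$$\sum_j\sum_{x\in B_j}\Pr[h_j\in A,\ x\notin A]\ \ge\ 0.8mb-0.5mb=0.3mb .$$

Choose j for which the inner sum is at least 0.3b, and raise the bid of $h_j$ to 2. By Lemma 5.1, the new menu omits at least 0.3b ads of $B_j$ in expectation.

Outside the probes, the highest available scores now have total weighted value

$$U=8b(m+1)+mb .$$

The heads together with $B_j$ attain all of them and number at most k, so $\mathrm{OPT}_k\ge U$. Each omitted ad of $B_j$ costs at least 1/2. The expected welfare is thus at most

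$$U-0.15b+b/20=U-b/10 .$$

Finally $U/b=9m+8\le36K/k+17\le53K/k$, which proves the claim. ∎

*Corollary 5.6 is the combination of our bounds:* for ε < 1/530, the smallest menu size with which a context-wise truthful rule achieves ratio 1−ε is Θ(k/ε). This holds for deterministic rules when k ≥ 2, and for randomized rules when k ≥ 1/ε.

*Proof:* Theorem 4.6 with $K=\lceil8k/\varepsilon\rceil$ gives the upper bound. For the lower bound, suppose a rule achieves ratio 1−ε with $K<k/(530\varepsilon)$. Replacing K by max{K, k} preserves this inequality. Theorem 5.2 then gives a contradiction for deterministic rules. If k ≥ 1/ε, then $K\le k^2/16$, and Theorem 5.3 gives a contradiction for randomized rules. ∎

## VI. Conclusion

Hybrid ad delivery can be run as an auction whose truthfulness depends neither on the user's context nor on the accuracy of the private statistics. For a small welfare loss ε, the menu grows from O(k log(1/ε)) to Θ(k/ε) ads. The larger size is necessary for deterministic rules with k ≥ 2 and for randomized rules with k ≥ 1/ε.

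Three questions remain open.

- We have not determined the best constant for K = k. For efficient randomized rules with ln V = o(k), it lies between 1/2 − o(1) and, unless NP has efficient randomized algorithms, 1−1/e.
- The randomized lower bound does not cover K > k²/16.
- Our lower bounds assume that the phone shows the highest-scoring ad, as in [13]. They do not cover phones that deliberately withhold ads, or mechanisms that are truthful only on average.
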